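# Non-Stationary Dynamic Pricing in Reactive Markets: Covert Experiments and the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual dynamic pricing with generalized linear demand when the market reacts to the seller. An adversary chooses the $d$-dimensional contexts, the demand parameters and the change-points online. It sees past list prices and sales, but learns about the prices actually charged only through noisy outcomes. A visibility parameter $\Lambda$ measures how informative these outcomes are. We show that the price of not knowing the number $s_T$ of stationary segments is the factor
$$A=\max\{1,(\Lambda^2/d)^{1/6}\}.$$
One policy has expected regret $\widetilde O\big(A\sqrt{s_TdT}+\Lambda(s_Td)^{2/3}T^{1/3}\big)$ for every $s_T$. Over long horizons, no policy improves the factor $A$ by more than logarithms. When the market sees only sales and list prices, $\Lambda$ is a constant. The policy then attains the rate $\widetilde O(\sqrt{s_TdT}\wedge\{\sqrt{dT}+d^{1/3}V_T^{1/3}T^{2/3}\})$ without knowing $s_T$ or the variation budget $V_T$. Jiang and Zhao (2026) proved this optimal rate for i.i.d. contexts and a parameter path fixed in advance. Our policy uses price experiments that are too faint for the market to detect, yet strong enough for a quadratic statistic to reveal when learning should speed up.

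*Keywords:* dynamic pricing, adaptive adversary, covert experimentation, minimax optimality, generalized linear model

## 1 Introduction

A firm that prices online learns demand from its own sales, and must keep learning because demand moves. Jiang and Zhao (2026) showed that the firm need not know how demand moves. Their policy, MCP-DP, schedules price experiments at random times and scales, and is minimax optimal for both abrupt changes and gradual drift. Their market takes no notice of the firm: the parameter path is fixed in advance, and the contexts are i.i.d. with a nonsingular design matrix. They leave adversarial contexts open and suggest that the lower bounds might then change.

In practice, much non-stationarity is a response to the firm. Platforms route customers according to recent sales, word of mouth shifts willingness to pay, and rivals answer a change in list price. Such responses threaten random exploration. A market that recognizes an experiment can behave normally until the experiment ends, so that the firm never sees the changes that cost it revenue. In multi-armed bandits, this argument rules out optimal adaptation (Marinov and Zimmert, 2021).

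Pricing differs in one respect. List prices are public, but individual discounts usually are not, and outsiders must infer them from sales (Stigler, 1964). A symmetric perturbation $\pm\delta$ changes the sales distribution only at order $\delta^2$. Over $n$ rounds it therefore goes unnoticed when $\delta^2\lesssim n^{-1/2}$. The firm knows the signs, and learns at order $\delta$. We show that these unnoticed experiments suffice for optimal adaptation, and we determine what is lost as the market's view sharpens.

### 1.1 List of Contributions

- We propose covert-audit dynamic pricing (CA-DP) and prove an oracle inequality for it against every reactive market (Theorem 3.1). For bounded $\Lambda$ it gives the best-of-both-worlds rate of Jiang and Zhao (2026), with adaptively chosen contexts and parameters and no eigenvalue condition (Corollary 3.1).
- We prove that the factor $A$ is unavoidable (Theorem 2.1). Thus, over long horizons and up to logarithms, adaptivity is free exactly when $\Lambda\lesssim\sqrt d$. A seller who knows $s_T$ does not pay this factor (Remark 3.1).
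- We introduce a monitoring method for environments that respond to the learner. Conditional on everything the market has seen, the signs of an experiment remain independent. This allows testing at the $\sqrt d$ rate under an adversarial, data-dependent design.

Section 2 gives the model and the lower bound. Section 3 presents the policy and its upper bound, and Section 4 concludes. All proofs are in the supplement.

### 1.2 Related Literature

**Dynamic pricing with demand learning.** Keskin and Zeevi (2017) studied pricing under a quadratic variation budget, and Zhao et al. (2023) added high-dimensional contexts. Jiang and Zhao (2026) is the closest work. We borrow its demand model, its design-adjusted budget and its multiscale scheduling. Xu and Wang (2024) used symmetric perturbations to obtain $\widetilde O(\sqrt{dT})$ regret for adversarial contexts and stationary demand. Feng and Rezaeimoghadam (2026) study drifting linear valuations against the full-surplus benchmark.

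**Non-stationary bandits.** The parameter-free guarantees of Auer et al. (2019), Chen et al. (2019), Wei and Luo (2021) and Wang (2022) treat the changes as independent of the learner's randomization. Hu et al. (2026) allow adaptive action sets with an oblivious parameter path. Rumi et al. (2026) allow adaptive losses in unconstrained linear bandits with an oblivious comparator. Marinov and Zimmert (2021) and Qian and Wei (2026) prove impossibility results for adversaries that see actions exactly. Our lower bound combines their idea of withdrawing a change with the uninformative price of Broder and Rusmevichientong (2012) and the sparse mixtures used in testing (Baraud, 2002).

**Covert sensing.** The scale $\delta^2\asymp n^{-1/2}$ is the square-root law of covert communication (Bash et al., 2013). Chang and Bloch (2023) impose covertness as a constraint in testing and best-arm identification. To our knowledge, it has not been used as a means of obtaining dynamic regret bounds. Foster et al. (2019) used quadratic statistics to tune a bandit algorithm under i.i.d. contexts.

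### 1.3 Notation

Let $[t]=\{1,\dots,t\}$, $\|v\|_M^2=v^\top Mv$ and $L=\lceil\log_2T\rceil+2$, with $T\ge2$. Positive constants $c,C$ may change from line to line. They depend only on the demand family, the price range and the constants in Assumption 2.1, and never on $d$, $T$ or $\Lambda$. The notation $\widetilde O$ hides powers of $L$.

## 2 Problem Formulation and Lower Bound

### 2.1 Model Setup

Each round $t\in[T]$ has three stages.

1. The market chooses a context $z_t\in\mathcal Z\subset\mathbb R^d$, a parameter $\theta_t=(\alpha_t,\beta_t)\in\Theta\subset\mathbb R^{2d}$, and densities $f_t(\cdot\mid p)$, $p\in[l,u]$, for an outcome $Y_t$.
2. The seller observes $z_t$, announces a list price $\bar p_t$, and charges $p_t\in[l,u]$.
3. The outcome $Y_t\sim f_t(\cdot\mid p_t)$ is drawn. The market observes $Y_t$. The seller observes the demand $y_t$, which is one component of $Y_t$.

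The market's choices may depend arbitrarily on earlier outcomes, earlier list prices and a private random seed. The market may know the seller's policy. We call such a market *reactive*.

The marginal law of $y_t$ is a canonical generalized linear model (GLM), with density
$$\exp\Big\{\frac{y\ell-\psi(\ell)}{a(\phi)}+h(y)\Big\},\qquad \ell=z_t^\top\alpha_t-p_t\,z_t^\top\beta_t .$$
The family is known, and its cumulant function $\psi$ is finite on $\mathbb R$ with $\psi''>0$. In particular, $\psi$ is smooth. Expected revenue is $r_t(p)=p\,\psi'(z_t^\top\alpha_t-pz_t^\top\beta_t)$.

**Assumption 2.1.**
(a) The known set $\Theta$ is compact and convex. For all $z\in\mathcal Z$ and $\theta\in\Theta$, we have $\|z\|\le1$, $\|\theta\|\le T$ and $|z^\top\alpha|,|z^\top\beta|\le c_u$.
(b) There are $\rho\in(0,1]$ and a Lipschitz map $\varphi:\mathbb R^2\to[l+\rho,u-\rho]$ such that $\varphi(z^\top\alpha,z^\top\beta)$ is an optimal price for all such $z,\theta$.

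Part (b) is the Lipschitz property used in the analysis of Jiang and Zhao (2026). It holds for linear and logistic demand when price sensitivity is bounded away from zero and optimal prices stay away from $l$ and $u$.

**Assumption 2.2 (Visibility).** The densities $f_t$ are positive and twice continuously differentiable in $p$. For a known $\Lambda\ge1$ and all $t,Y,p$,
$$|\partial_p^2\log f_t(Y\mid p)|\le\Lambda .$$

If $Y_t=y_t$, the left side equals $(z_t^\top\beta_t)^2\psi''(\ell)/a(\phi)$, so the assumption holds automatically with $\Lambda=O(1)$. If the market also sees $p_t$ through independent Gaussian noise of variance $\varsigma^2$, then $\Lambda$ increases by $\varsigma^{-2}$. Exact observation of charged prices corresponds to $\Lambda=\infty$. Throughout,
$$A=1\vee(\Lambda^2/d)^{1/6},\qquad \Phi(S)=A\sqrt{SdT}+\Lambda(Sd)^{2/3}T^{1/3}.$$

### 2.2 Measures of Non-stationarity

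The number of stationary segments is $s_T=1+\sum_{t\ge2}\mathbb I\{\theta_t\ne\theta_{t-1}\}$.

Let $\Sigma$ be any deterministic matrix with $\mathbb E[z_tz_t^\top\mid\theta_1,\dots,\theta_t]\preceq\Sigma$ for all $t$. The design-adjusted variation is
$$V_T=\sup_{t_0<\dots<t_m}\sum_{j=1}^m\|\theta_{t_j}-\theta_{t_{j-1}}\|^2_{I_2\otimes\Sigma}.$$
The choice $\Sigma=I_d$ is always allowed. In the setting of Jiang and Zhao (2026), $\Sigma=\mathbb Ez_tz_t^\top$ recovers their budget. Both measures are now random, and we write $\bar s=\mathbb Es_T$ and $\bar V=\mathbb EV_T$.

### 2.3 Pricing Policies and Performance Metric

A policy chooses prices from the seller's observations and private randomness. It does not know $s_T$, $V_T$, $\Sigma$ or $f_t$. Its regret is measured along the realized path of the market:
$$R_T=\sum_{t=1}^T\{r_t(p_t^*)-r_t(p_t)\},\qquad p_t^*=\varphi(z_t^\top\alpha_t,z_t^\top\beta_t).$$

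### 2.4 Minimax Lower Bound

**Theorem 2.1 (Price of adaptivity).** There are absolute constants $c,T_0>0$ for which the following holds. Let $\Lambda\ge\sqrt d\vee L^2$ and $T\ge T_0\vee(\Lambda d)^6$. There exist a number $s\asymp\Lambda^{4/3}d^{1/3}$, a stationary market $\mathcal M_0$, and a reactive market $\mathcal M_1$ with $s_T\le s$, such that every policy satisfies
$$\mathbb E_{\mathcal M_0}R_T\ge A\sqrt{dT}\qquad\text{or}\qquad\mathbb E_{\mathcal M_1}R_T\ge cL^{-3}A\sqrt{sdT}.$$
Both markets have Gaussian linear demand and i.i.d. contexts, and satisfy Assumptions 2.1 and 2.2.

For $\Lambda<\sqrt d\vee L^2$ we have $A\le L$, so the ordinary $\Omega(\sqrt{sdT})$ bound already matches $A\sqrt{sdT}$ up to logarithms. A market that sees exact prices can add noise to them itself. Theorem 2.1 therefore also shows that, for fixed $d$, full visibility makes adaptation cost a power of $T$.

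## 3 A Covert Audit Based Algorithm

We assume $\Lambda d\le T$. Otherwise $\Phi(1)\ge T$, and the upper bound holds for any policy.

### 3.1 Algorithm Overview

CA-DP never restarts. It tracks demand continuously, and uses *audits* only to decide how much to experiment. It has three large tuning constants $c_y,c_\gamma,c_\tau$ and one small constant $\epsilon$, chosen in that order.

**(I) Tracking.** A *tracker* on a compact convex set $\mathcal K$ receives a vector $v_t$ and a scalar $c_t$ at the end of each round. With $\nu$ the uniform distribution on $\mathcal K$, its output is
$$\hat\vartheta_t=\frac{\sum_{i\le t}\int\vartheta\,W_{i,t-1}(\vartheta)\,d\nu}{\sum_{i\le t}\int W_{i,t-1}(\vartheta)\,d\nu},\qquad W_{i,t}(\vartheta)=\prod_{j=i}^t\{1+c_jv_j^\top(\hat\vartheta_j-\vartheta)\}.$$
Empty products equal one. This is the universal portfolio of Cover (1991), mixed over starting times as in Hazan and Seshadhri (2009).

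We run a *level tracker* on $\Theta$, with output $\hat\theta_t=(\hat\alpha_t,\hat\beta_t)$. We also run a *slope tracker* on $\mathcal B=\{\beta:(\alpha,\beta)\in\Theta\text{ for some }\alpha\}$, with output $\tilde\beta_t$. Put $\tilde b_t=z_t^\top\tilde\beta_t$ and $b_t=z_t^\top\beta_t$. The list price $\bar p_t$ is the smallest solution of
$$p=\varphi\big(z_t^\top\hat\alpha_t+(\tilde b_t-z_t^\top\hat\beta_t)p,\ \tilde b_t\big).\tag{1}$$
A solution exists by the intermediate value theorem. Set $x_t=(z_t,-\bar p_tz_t)$.

**(II) Price perturbation.** The seller charges $p_t=\bar p_t+\rho\delta_t\eta_t$, where $\delta_t\in[0,1]$ and $\eta_t$ is a uniform random sign. Let $\tilde y_t$ be $y_t$ clipped to $[-c_yL,c_yL]$. Demand has bounded exponential moments, so for large $c_y$ clipping changes its mean by at most $T^{-1}$. Define
$$g_t=\tilde b_t\psi''(x_t^\top\hat\theta_t)-b_t\psi''(x_t^\top\theta_t),\qquad \hat g_t=\tilde b_t\psi''(x_t^\top\hat\theta_t)+\frac{\eta_t\tilde y_t}{\rho\delta_t}.$$
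Thus $g_t$ is the unobserved error in the estimated slope of demand, and $|g_t|\le C$. The estimate $\hat g_t$ is used only when $\delta_t\ge T^{-1/4}$. Averaging over $(\eta_t,y_t)$ gives a symmetric difference quotient of $\psi'$, so
$$\mathbb E_{\eta_t,y_t}\hat g_t=g_t+O(\delta_t^2).\tag{2}$$

**(III) Multiscale scheduling.** A *scale* is a power of two $n\le T$. Let $\mathcal D_n(t)$ be the set of dyadic intervals $\{(k-1)n+1,\dots,kn\}$ contained in $[t]$. Set
$$w_0=A\sqrt{d/T},\qquad\bar\delta_n^2=w_0\vee\frac1{4\Lambda L^2\sqrt n},\qquad q_n=\frac{w_0}{\bar\delta_n^2}.$$
Since $A^2\le\Lambda$, we have $T^{-1/2}\le w_0\le1$. An interval of length $n$ is audited with probability $q_n$, at amplitude $\bar\delta_n$. Each round is assigned at random either to the slope tracker or to one scale, so that different audits use different signs.

**(IV) Adjusting the experiments.** The audits produce a nondecreasing estimate $D_t$ of the accumulated error, defined in (4) below. The slope tracker's amplitude grows with $D_t$.

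> **Algorithm 1 (CA-DP).** Set $D_0=0$. For $t=1,\dots,T$:
>
> 1. For each dyadic interval $J$ starting at $t$, draw $\omega_J\sim\mathrm{Bernoulli}(q_{|J|})$.
> 2. Observe $z_t$ and announce the list price (1).
> 3. Let $w_t=1\wedge2^jw_0$, where $j\ge0$ is the least integer with $2^jw_0\ge\epsilon D_{t-1}/(LT)$.
> 4. Draw a sign $\eta_t$, and draw a slot $n_t$ uniformly from the $L$ symbols $\star,1,2,4,\dots,2^{L-2}$.
> 5. If $n_t=\star$, put $\delta_t=\sqrt{w_t}$. If $n_t=n$ and $t\in J\in\mathcal D_n(T)$ with $\omega_J=1$, put $\delta_t=\bar\delta_n$. Otherwise put $\delta_t=0$.
> 6. Charge $p_t=\bar p_t+\rho\delta_t\eta_t$ and observe $y_t$.
> 7. Send $v_t=x_t$ and $c_t=\epsilon L^{-4}\{\psi'(x_t^\top\hat\theta_t)-\tilde y_t\}$ to the level tracker.
> 8. Send $v_t=z_t$ and $c_t=\epsilon L^{-3}w_t\,\mathbb I\{n_t=\star\}\hat g_t$ to the slope tracker.
> 9. Compute (3) for each audited interval ending at $t$, and update $D_t$ by (4).

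### 3.2 The Covert Audit Subroutine

#### 3.2.1 What the market can learn about an audit

Fix $J\in\mathcal D_n(T)$. Let $\mathbb P_J$ denote probability conditional on the market's seed and on everything generated before $J$. Let $\mathbb P_J^j$ condition further on $\omega_J=j$.

The *hidden signs* of $J$ are the $\eta_t$ with $t\in J$ and $n_t=n$. The *record* $\mathcal V_J$ consists of all outcomes $Y_t$, $t\in J$, and all of the seller's random draws during $J$ other than $\omega_J$ and the hidden signs.

**Lemma 3.1 (Covertness).** Given the past, the record determines the market's choices and both trackers' outputs throughout $J$. Moreover:

(i) Every $\mathcal V_J$-measurable $X\in[0,M]$ satisfies
$$\mathbb E_JX\le C(\mathbb E_J^1X+MT^{-4}),\qquad\mathbb E_J^1X\le C(\mathbb E_JX+MT^{-4}).$$

(ii) Under $\mathbb P_J^1$, the hidden signs are independent given $\mathcal V_J$.

Part (i) says that the market cannot behave much differently when it is being audited.

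#### 3.2.2 The quadratic statistic

Let $\mathbf V$ have rows $(\tilde b_t,z_t^\top)$, $t\in J$, and let $H=\mathbf V(\mathbf V^\top\mathbf V+T^{-2}I)^{-1}\mathbf V^\top$. With $g_J=(g_t)_{t\in J}$, define
$$Q_J=\|g_J\|_H^2,\qquad U_J=\sum_{t,t'\in J,\ t\ne t'}H_{tt'}\xi_t\xi_{t'},\qquad\xi_t=L\,\mathbb I\{n_t=n\}\hat g_t.\tag{3}$$
The quantity $Q_J\le\sum_{t\in J}g_t^2$ measures the part of the error that a linear correction could remove. It is defined whether or not $J$ is audited. The seller computes $U_J$ when $\omega_J=1$.

Put $\Gamma=\Lambda L^7d$ and
$$\gamma_n=c_\gamma\Big(\frac{L^5\sqrt d}{\bar\delta_n^2}\vee\Gamma\Big),\qquad\tau_n=c_\tau\Big(L\gamma_n\sqrt{\frac T{nq_n}}+\frac{L\gamma_n}{q_n}+\frac{\Gamma T}n\Big).$$
Let $\bar U_J$ be $U_J$ clipped to $[-19\gamma_n,19\gamma_n]$.

**Lemma 3.2 (Calibration).** For sufficiently large $c_\gamma$,
$$\mathbb P_J^1(Q_J>6\gamma_n)-T^{-4}\le\mathbb P_J^1(U_J>\gamma_n)\le\mathbb P_J^1(Q_J>\gamma_n/6)+T^{-4},$$
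$$\tfrac12\mathbb E_J^1(Q_J\wedge\gamma_n)-C\Gamma\le\mathbb E_J^1\bar U_J\le4\,\mathbb E_J^1Q_J+C\Gamma.$$

The error estimate has two parts at each scale:
$$D_t=\sum_n\bigg[\frac{\gamma_n}{q_n}\sum_{J\in\mathcal D_n(t)}\omega_J\mathbb I\{U_J>\gamma_n\}+\max_{t'\le t}\Big(\frac1{q_n}\sum_{J\in\mathcal D_n(t')}\omega_J\bar U_J-\tau_n\Big)_+\bigg].\tag{4}$$
The first part counts errors that a single audit can see. The second pools errors that are too small for any single audit. Pooling is what gives the sharp dependence on $\Lambda$.

**Proposition 3.1.** For sufficiently large $c_\tau$:

(i) $\mathbb ED_T\le CL(1+\mathbb E\sum_tg_t^2)$.

(ii) With probability at least $1-CT^{-2}$, for all $t$ and $n$,
$$\sum_{J\in\mathcal D_n(t)}\gamma_n\mathbb I\{Q_J>6\gamma_n\}\le C\Big(D_t+\frac{L\gamma_n}{q_n}\Big),\qquad\sum_{J\in\mathcal D_n(t)}(Q_J\wedge\gamma_n)\le C(D_t+\tau_n).$$

### 3.3 Upper Bound Results

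A *comparator* is a sequence $\theta_t^\circ=(\alpha_t^\circ,\beta_t^\circ)\in\Theta$, $t\in[T]$. Write $S$ for its number of constant pieces, and
$$\Delta_t^2=\{z_t^\top(\alpha_t-\alpha_t^\circ)\}^2+\{z_t^\top(\beta_t-\beta_t^\circ)\}^2.$$

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold. The tuning constants can be chosen, independently of $d,T,\Lambda$, so that against every reactive market CA-DP satisfies
$$\mathbb ER_T\le C\,\mathbb E\min_{\theta^\circ}\Big\{L^9\Phi(S)+\sum_{t=1}^T\Delta_t^2\Big\}.$$

The minimum is inside the expectation, so the comparator is chosen in hindsight.

**Corollary 3.1.** The same policy satisfies $\mathbb ER_T\le CL^9\Phi(\bar s)$. In particular,
$$\mathbb ER_T\le CL^9A\sqrt{\bar sdT}\qquad\text{whenever }T\ge\Lambda^4d^2\bar s.\tag{5}$$
For every $T$, it also satisfies
$$\mathbb ER_T\le C\Lambda L^9\Big(\sqrt{\bar sdT}\wedge\big\{\sqrt{dT}+d^{1/3}\bar V^{1/3}T^{2/3}\big\}\Big).\tag{6}$$

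For large $T_0$, both markets of Theorem 2.1 meet the condition in (5). Hence the factor $A$ is sharp up to logarithms. For bounded $\Lambda$, (6) matches the minimax lower bound of Jiang and Zhao (2026, Theorem 2.1) in its stated range, since their markets are special cases of ours.

**Remark 3.1 (Known number of changes).** Suppose $\bar s\le T/d$ is known. Dropping the audits and fixing $w_t=\sqrt{\bar sd/T}$ gives $\mathbb ER_T\le CL^5\sqrt{\bar sdT}$, even if the market sees past prices exactly. The factor $A$ is therefore due to adaptation alone.

**A Sketch of Proof.**

*[Step 1: bound the cost of experiments.]* By Proposition 3.1(i), experimentation beyond $O(A\sqrt{dT})$ costs a small fraction of $\sum_tg_t^2$.

*[Step 2: bound the slope tracker's error.]* Split the horizon where $D_t$ passes $L\sqrt{SdT}$. Before that time, Proposition 3.1(ii) certifies that the error is small. After it, the amplitude is large enough to follow $S$ changes.

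*[Step 3: close the argument.]* The level error, the slope error and the cost of experiments bound one another with total gain below one. Together they bound the regret.

## 4 Conclusion

Optimal adaptation in non-stationary pricing does not require stochastic contexts or a market that ignores the seller. It depends on how precisely the market can infer charged prices, and its long-horizon cost is $1\vee(\Lambda^2/d)^{1/6}$ up to logarithms.

Our bounds hold in expectation and carry more logarithms than the high-probability bound for MCP-DP. The policy needs an upper bound on $\Lambda$, and we have not analysed numerical approximation of the trackers' integrals. We do not know whether the second term of $\Phi$ is necessary. Regret is measured on the realized market, so it does not account for steering the market toward better states.

---

# Supplementary Material

Section S.1 proves the lower bound, Section S.2 analyses the audits, and Section S.3 proves the upper bound.

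## S.1 Proof of Theorem 2.1

Notation introduced in this section is local to it, and $T_0$ is taken large throughout.

**Step 0: Construction.** Let $[l,u]=[1/2,3/2]$ and $\rho=1/4$. The contexts are i.i.d., with first coordinate $d^{-1/2}$ and the other coordinates independent and uniform on $\{\pm d^{-1/2}\}$. Parameters have the form $(2\sqrt d\,e_1+\vartheta,\ \sqrt d\,e_1+\vartheta)$ with $\|\vartheta\|\le1/4$. The outcome is $Y_t=(y_t,o_t)$, where
$$y_t=2-p_t+(1-p_t)z_t^\top\vartheta_t+\varepsilon_t,\qquad o_t=p_t+\varsigma\varepsilon_t',\qquad\varsigma^2=2/\Lambda,$$
and the noises are independent standard normals.

With $x=z_t^\top\vartheta_t$, the optimal price is $(2+x)/(2+2x)\in[3/4,5/4]$. Also $|\partial_p^2\log f_t|=(1+x)^2+\Lambda/2\le\Lambda$. So both assumptions hold. Put $v_t=(p_t-1)^2\le1/4$. The regret of round $t$ equals $v_t$ if $x=0$, and in general equals
$$(1+x)(p_t-p_t^*)^2\ge\tfrac34\big(\tfrac2{25}x^2-v_t\big)_+.\tag{S.1}$$

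Market $\mathcal M_0$ has $\vartheta_t\equiv0$. Call its law $P_0$. For a large constant $C_1$, set
$$R_0=A\sqrt{dT},\quad K=\lceil A^8d^2\rceil,\quad n=\Big\lceil\frac TK\Big\rceil,\quad W=\frac{C_1LR_0}K,\quad\kappa=\frac{\sqrt d}{L^2W},\quad\pi=K^{-1/2}.$$
The hypotheses and the identity $A^8d^2=\Lambda^2A^2d$ give
$$L^4\le K\le T,\qquad W\ge d^{3/2},\qquad\kappa\le(L^2d)^{-1},\qquad\varsigma^2\sqrt n\le4R_0/K.$$

Divide time into consecutive *cells*. A cell ends as soon as its length reaches $n$ or its sum of $(o_t-1)^2-\varsigma^2$ reaches $W$. A reactive market can follow this rule.

In an idealized market, with law $\tilde P$, each of the first $3K$ cells is independently *active* with probability $\pi$. An active cell uses a fresh $\vartheta\sim N(0,\kappa I_d)$ throughout, and all other cells use zero. Market $\mathcal M_1$ does the same, but substitutes zero if $\|\vartheta\|>1/4$ or if at least $6\sqrt K$ earlier cells were active.

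Thus $\mathcal M_1$ has $s_T\le s:=13\sqrt K\asymp\Lambda^{4/3}d^{1/3}$. By chi-square and binomial tail bounds, it differs from the idealized market with probability at most $T^{-1}$.

Fix a policy with $\mathbb E_{\mathcal M_0}R_T<R_0$. We prove the second alternative of the theorem.

**Step 1: The posterior.** Let $M_t=\sum_jv_jz_jz_j^\top$ and $\zeta_t=\sum_j(1-p_j)(y_j-2+p_j)z_j$, where $j$ ranges over earlier rounds of the cell containing $t$. Under $\tilde P$, condition on the policy's randomness, on all contexts, prices and outcomes up to the choice of $p_t$, and on the cell being active. Then
$$\vartheta_t\sim N(m_t,\Sigma_t),\qquad\Sigma_t=\kappa(I+\kappa M_t)^{-1},\qquad m_t=\Sigma_t\zeta_t.$$
Consequently $y_t-2+p_t\sim N(\mu_t,1+\nu_t)$, where
$$\mu_t=(1-p_t)z_t^\top m_t,\qquad\nu_t=v_tz_t^\top\Sigma_tz_t\le\kappa v_t.$$
Let $Z_t$ be the product, over earlier rounds of the cell, of the density ratios of these laws to $N(0,1)$. The posterior probability that the cell is active is $\pi_t=\pi Z_t/(1-\pi+\pi Z_t)$ in the first $3K$ cells, and zero afterwards.

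**Step 2: A good event under $P_0$.** We use two Gaussian exponential-supermartingale bounds. For predictable $h_t$ and fixed $\lambda>0$, with probability at least $1-T^{-3}$, every interval $I$ satisfies
$$\Big|\sum_Ih_t\varepsilon_t\Big|\le\frac\lambda2\sum_Ih_t^2+\frac{CL}\lambda,\qquad\Big|\sum_Ih_t(\varepsilon_t^2-1)\Big|\le2\lambda\sum_Ih_t^2+\frac{CL}\lambda.\tag{S.2}$$
The second bound requires $|\lambda h_t|\le1/4$. The same bounds hold for $\varepsilon_t'$. The following four statements hold together on an event $\Omega$, determined by the history, with $P_0(\Omega)\ge0.8$.

(a) By Markov's inequality, $\sum_tv_t\le10R_0$.

(b) Expand $(o_t-1)^2-\varsigma^2=v_t+2\varsigma(p_t-1)\varepsilon_t'+\varsigma^2(\varepsilon_t'^2-1)$. Apply (S.2) to the last two terms, with $\lambda=1/(4\varsigma^2)$ and $\lambda=1/(4\varsigma^2\sqrt n)$. For large $C_1$ and all $|I|\le n$,
$$\Big|\sum_I\{(o_t-1)^2-\varsigma^2-v_t\}\Big|\le\frac12\sum_Iv_t+\frac W4.$$
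Applying this to a cell without its last round shows that every cell has $\sum v_t\le3W$. Every cell ended by the threshold has $\sum v_t\ge W/2$. So there are at most $1+T/n+20R_0/W\le3K$ cells.

(c) Apply (S.2) to each coordinate of $\zeta_t$, with $\lambda=\sqrt{Ld/W}$. This gives $\|\zeta_t\|^2\le CLW$. Since $z_t$ is drawn afresh, Hoeffding's inequality gives $(z_t^\top m_t)^2\le CL\|m_t\|^2/d$, and $(z_j^\top z_t)^2\le CL/d$ for $j<t$. Hence, in every cell,
$$\sum(\mu_t^2+\nu_t^2)\le3W\kappa^2\Big(\frac{CL^2W}d+1\Big)\le\frac C{L^2},\tag{S.3}$$
and in every round
$$z_t^\top\Sigma_tz_t\ge\kappa(1-\kappa z_t^\top M_tz_t)\ge\kappa(1-C\kappa WL/d)\ge\kappa/2.$$

(d) Within a cell, the increments of $\log Z_t$ are
$$\frac{\nu_t(\varepsilon_t^2-1)+2\mu_t\varepsilon_t}{2(1+\nu_t)}+O(\mu_t^2+\nu_t^2).$$
By (S.3) and (S.2) with $\lambda=L$, we get $|\log Z_t|\le C$. So $c\pi\le\pi_t\le C\pi$ for all $t$.

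**Step 3: Change of measure.** The conditional chi-square divergence of the law of $Y_t$ under $\tilde P$ from its law under $P_0$ is
$$\chi_t=\pi_t^2\big\{(1-\nu_t^2)^{-1/2}e^{\mu_t^2/(1-\nu_t)}-1\big\}.$$
On $\Omega$, (S.3) gives $\sum_t\chi_t\le C\pi^2K/L^2=C_2/L^2$.

Stop the likelihood ratio just before the running sum of $\chi_t$ first exceeds $C_2/L^2$, and call the result $\mathcal L$. This is a valid stopping rule because $\chi_t$ is known before $Y_t$ is drawn. Then $E_0\mathcal L=1$ and $E_0\mathcal L^2\le e^{C_2/L^2}$. On $\Omega$, $\mathcal L$ equals the full likelihood ratio. Therefore
$$\tilde P(\Omega)\ge P_0(\Omega)-(e^{C_2/L^2}-1)^{1/2}\ge1/2.$$

**Step 4: Close the argument.** A normal variable with variance at least $\kappa/2$ has square at least $\kappa/8$ with probability at least $1/2$. By (S.1) and the coupling in Step 0,
$$\mathbb E_{\mathcal M_1}R_T+1\ge\frac38\,\tilde E\sum_t\pi_t\,\mathbb I\{z_t^\top\Sigma_tz_t\ge\kappa/2\}\Big(\frac\kappa{100}-v_t\Big)_+\ge c\pi\Big(\frac{T\kappa}{100}-10R_0\Big).$$
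Now $T\kappa=K\sqrt T/(C_1L^3A)$, so $T\kappa/R_0\ge\Lambda^2/(C_1L^3)\ge L/C_1$. For large $T$, it follows that
$$\mathbb E_{\mathcal M_1}R_T\ge\frac{c\sqrt{KT}}{L^3A}\ge c'L^{-3}A\sqrt{sdT}.$$
The last step uses $K^{1/4}\ge A^2\sqrt d$ and $K^{1/4}=\sqrt{s/13}$. ∎

## S.2 Technical Details in Section 3.2

We use the crude bounds $\gamma_n\le CL^7T$, $q_n\ge T^{-1/2}$ and $Q_J\le CT$ to absorb events of small probability.

**Lemma S.1.** Let $f$ satisfy Assumption 2.2, let $\bar p\in[l+\rho,u-\rho]$, and let $\delta\in(0,1]$. Put $f_0=f(\cdot\mid\bar p)$, $f_\pm=f(\cdot\mid\bar p\pm\rho\delta)$, and
$$h=\delta\sqrt\Lambda,\qquad\mathcal R=\frac{f_++f_-}{2f_0},\qquad\mu=\frac{f_+-f_-}{f_++f_-}.$$

(i) If $h\le1/(2L)$ and $1\le|k|\le L$, then $\int\mathcal R^kf_0\le1+CL^2h^4$.

(ii) For every $h$, $\int e^{|\mu|/(2h)}\mathcal Rf_0\le C$.

*Proof.* Let $G=\rho\Lambda^{-1/2}\partial_p\log f(\cdot\mid\bar p)$. For $|x|\le\sqrt\Lambda$, Taylor's theorem gives
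$$\big|\log\{f(\cdot\mid\bar p+\rho x/\sqrt\Lambda)/f_0\}-xG\big|\le x^2/2.$$
Taking $x=\pm1$ and integrating gives $\int e^{|G|}f_0\le2e^{1/2}$. Taking $x=\pm h$ shows that $X=\log\mathcal R$ is within $h^2/2$ of $\log\cosh(hG)$. Also $\mu=\tanh\{\frac12\log(f_+/f_-)\}$. Hence
$$|X|\le h^2(1+G^2)/2,\qquad|X|\vee|\mu|\le h|G|+h^2/2.$$

For (i), we have
$$\mathcal R^k-1-k(\mathcal R-1)\le k^2X^2e^{|kX|}\le CL^2h^4(1+G^2)^2e^{|G|/2}.$$
Integrate against $f_0$ and use $\int\mathcal Rf_0=1$.

For (ii), if $h\le1/2$ then $e^{|\mu|/(2h)}\mathcal R\le e^{|G|+1}$. If $h>1/2$, use $|\mu|\le1$. ∎

**Proof of Lemma 3.1.** The market uses only outcomes and list prices. The level tracker uses only contexts, list prices and demands. The slope tracker uses signs only in slot $\star$, and audits at other scales use signs only in their own slots. The statistic $U_J$ affects no decision until $J$ has ended. By induction over $t\in J$, the record therefore determines $z_t,\theta_t,f_t,w_t,\bar p_t$ and both trackers' outputs.

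Under $\mathbb P_J^j$, the joint density of the record and the hidden signs is thus
$$\prod_{t\in J:\,n_t=n}\tfrac12f_t(Y_t\mid\bar p_t+j\rho\bar\delta_n\eta_t),$$
multiplied by a function of the record that does not involve $j$. This proves (ii), and shows that $\mathbb E_J^1[\eta_t\mid\mathcal V_J]=\mu_t(Y_t)$ for each hidden sign. It also shows that the likelihood ratio of the record is $\mathcal R_J=\prod_{t:n_t=n}\mathcal R_t(Y_t)$. Here $\mu_t$ and $\mathcal R_t$ are as in Lemma S.1, with $\delta=\bar\delta_n$.

If $q_n=1$, then $\mathbb P_J=\mathbb P_J^1$ and (i) is trivial. Otherwise $h=1/(2Ln^{1/4})$. Lemma S.1(i) and iterated conditioning give $\mathbb E_J^0\mathcal R_J^k\le(1+C/n)^n\le e^C$ for $k=L$ and $k=1-L$. Note that $\mathbb E_J^1\mathcal R_J^{-L}=\mathbb E_J^0\mathcal R_J^{1-L}$.

We now apply Hölder's inequality, as in Mironov (2017). For every event $B$ determined by the record and $j\in\{0,1\}$,
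$$\mathbb P_J^j(B)\le C\,\mathbb P_J^{1-j}(B)^{1-1/L}\le C\{\mathbb P_J^{1-j}(B)+T^{-4}\},$$
where the last step uses $T^{4/L}\le16$. Since $\mathbb P_J$ is a mixture of $\mathbb P_J^0$ and $\mathbb P_J^1$, integrating over the events $\{X>x\}$ proves (i). ∎

**Proof of Lemma 3.2.** Work under $\mathbb P_J^1$. Write $\delta=\bar\delta_n$ and drop the subscripts of $Q_J$, $U_J$ and $\gamma_n$. We have $0\preceq H\preceq I$ and $\operatorname{tr}H\le d+1$. So the off-diagonal part $H^\circ$ has $\|H^\circ\|_{\rm op}\le1$ and $\|H^\circ\|_F^2\le d+1$.

*[The part of $\xi$ visible in the record.]* Let
$$\bar\xi_t=\mathbb E_J^1[\xi_t\mid\mathcal V_J]=L\,\mathbb I\{n_t=n\}\Big\{\tilde b_t\psi''(x_t^\top\hat\theta_t)+\frac{\mu_t(Y_t)\tilde y_t}{\rho\delta}\Big\}.$$
This depends only on the record up to round $t$. Condition on the record just before $n_t$ is drawn. By (2), $\bar\xi_t$ has conditional mean $g_t+O(\delta^2)$. By Lemma S.1(ii), $|\bar\xi_t|\le B:=CL^3\sqrt\Lambda$ except with conditional probability $T^{-7}$.

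Since $|\xi_t|\le CL^2/\delta$ and $\delta\ge T^{-1/4}$, the truncated variable $\bar\xi_t\mathbb I\{|\bar\xi_t|\le B\}$ also has conditional mean $g_t+O(\delta^2)$. Let $\zeta_t$ be its centered version.

The $\zeta_t$ are conditionally $B$-sub-Gaussian and the rows of $\mathbf V$ are predictable. Under these conditions, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-e^{-x}$,
$$\|\zeta\|_H^2\le B^2\{\log\det(I+T^2\mathbf V^\top\mathbf V)+2x\}.$$
For $x=6\log T$, the right side is at most $CB^2dL\le C\Gamma$. The bias vector has squared norm at most $Cn\delta^4\le C(1+A^2d)\le C\Gamma$. So, on an event $\mathcal G$ determined by the record and of probability at least $1-2T^{-6}$,
$$\|\bar\xi-g_J\|_H^2+\sum_tH_{tt}\bar\xi_t^2\le C\Gamma.$$
By Lemma 3.1(ii), $\mathbb E_J^1[U\mid\mathcal V_J]=\bar\xi^\top H^\circ\bar\xi$. Hence, on $\mathcal G$,
$$Q/2-C\Gamma\le\mathbb E_J^1[U\mid\mathcal V_J]\le2Q+C\Gamma,\qquad\|H^\circ\bar\xi\|^2\le4Q+C\Gamma.\tag{S.4}$$

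*[The hidden part.]* Given the record, $\chi=\xi-\bar\xi$ has independent centered entries bounded by $M=CL^2/\delta$. Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) give, with probability at least $1-4e^{-x}$,
$$|\chi^\top H^\circ\bar\xi|\le CM\sqrt x\,\|H^\circ\bar\xi\|,\qquad|\chi^\top H^\circ\chi|\le CM^2(\|H^\circ\|_F\sqrt x+\|H^\circ\|_{\rm op}x).$$
Take $x=CL$ and use (S.4). For records in $\mathcal G$, with conditional probability at least $1-T^{-6}$,
$$|U-\mathbb E_J^1[U\mid\mathcal V_J]|\le Q/4+C(\Gamma+L^5\sqrt d/\delta^2).$$
No constant so far depends on $c_\gamma$. For large $c_\gamma$, we therefore obtain
$$Q/4-\gamma/2\le U\le3Q+\gamma/2.\tag{S.5}$$
This fails with total probability at most $3T^{-6}\le T^{-4}$, which proves the first claim.

*[Clipping.]* Fix a record in $\mathcal G$. If $Q\le6\gamma$, then (S.5) implies $\bar U=U$. Since always $|U|\le\|\xi\|^2\le CL^4T^{3/2}$, the conditional means of $\bar U$ and $U$ differ by at most $C$, and (S.4) applies. If $Q>6\gamma$, then (S.5) implies $\gamma<\bar U\le19\gamma\le4Q$. In both cases,
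$$\tfrac12(Q\wedge\gamma)-C\Gamma\le\mathbb E_J^1[\bar U\mid\mathcal V_J]\le4Q+C\Gamma.$$
Records outside $\mathcal G$ change either bound by at most $C\gamma T^{-6}\le C$. ∎

**Proof of Proposition 3.1.** Fix $n$. For $J\in\mathcal D_n(T)$, put
$$X_J=\omega_J\gamma_n\mathbb I\{U_J>\gamma_n\}/q_n,\qquad X_J'=\omega_J\bar U_J/q_n.$$
Since $Q_J$ is determined by the record, Lemmas 3.1(i) and 3.2 give
$$c\gamma_n\mathbb P_J(Q_J>6\gamma_n)-C\gamma_nT^{-4}\le\mathbb E_JX_J\le C\,\mathbb E_JQ_J+C\gamma_nT^{-4},\tag{S.6}$$
$$c\,\mathbb E_J(Q_J\wedge\gamma_n)-C\Gamma\le\mathbb E_JX_J'\le C\,\mathbb E_JQ_J+C\Gamma.\tag{S.7}$$

Freedman's (1975) inequality states that a martingale with increments bounded by $M$ and total conditional variance at most $\sigma^2$ stays within $C(\sigma\sqrt x+Mx)$ of its start, with probability at least $1-2e^{-x}$. Here $|X_J'|\le19\gamma_n/q_n$ and $\mathbb E_JX_J'^2\le(19\gamma_n)^2/q_n$. So, for large $c_\tau$, with probability at least $1-T^{-4}$ all partial sums of $X_J'-\mathbb E_JX_J'$ lie in $[-\tau_n/2,\tau_n/2]$. The terms $C\Gamma$ in (S.7) also sum to at most $\tau_n/2$.

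On this event, the pooled part of (4) at scale $n$ is at most $C\sum_J\mathbb E_JQ_J$. Off the event it is at most $19T\gamma_n/q_n$, which contributes $O(1)$ in expectation. Now use the upper bound in (S.6) and $\sum_{J\in\mathcal D_n(T)}Q_J\le\sum_tg_t^2$, and sum over scales. This proves (i).

On the same event, the lower bound in (S.7) gives
$$\sum_{J\in\mathcal D_n(t)}\mathbb E_J(Q_J\wedge\gamma_n)\le C(D_t+\tau_n)\quad\text{for all }t.$$
For adapted variables $Z_J\in[0,M]$, the exponentials of
$$M^{-1}\sum(Z_J-2\mathbb E_JZ_J)\qquad\text{and}\qquad M^{-1}\sum(\tfrac12\mathbb E_JZ_J-Z_J)$$
are supermartingales. By the maximal inequality, with probability at least $1-2T^{-4}$, all partial sums satisfy
$$\sum Z_J\le2\sum\mathbb E_JZ_J+CML,\qquad\sum\mathbb E_JZ_J\le2\sum Z_J+CML.$$
Applying this to $Q_J\wedge\gamma_n$ gives the second claim of (ii). Applying it to $\gamma_n\mathbb I\{Q_J>6\gamma_n\}$ and to $X_J$, and linking the two by (S.6), gives the first. A union bound over scales completes the proof. ∎

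## S.3 Proof of Theorem 3.1

In this section $C_\epsilon$ may depend on $\epsilon$, while $C$ does not.

### S.3.1 Auxiliary Lemmas

**Lemma S.2 (Tracker).** Let $\mathcal K$ be $\Theta$ or $\mathcal B$. Let $v_t$ and $w_t\in(0,1]$ be predictable, with $\|v_t\|\le C$ and $|v_t^\top\vartheta|\le C$ on $\mathcal K$. Suppose the tracker receives $c_t=\epsilon L^{-4}w_t\xi_t$, where $|\xi_t|\le CL^2/\sqrt{w_t}$ and $\xi_t$ has conditional mean $m_t$ with $|m_t|\le C$. Put $e_t=v_t^\top(\hat\vartheta_t-\vartheta)$.

For small $\epsilon$, with probability at least $1-T^{-2}$, every $\vartheta\in\mathcal K$ and every interval $I$ on which $w_t$ equals a constant $w$ satisfy
$$\sum_Im_te_t\le C\epsilon\sum_Ie_t^2+C_\epsilon L^5d/w.$$

*Proof.* We have $|c_te_t|\le B_t:=C\epsilon L^{-2}\sqrt{w_t}\,|e_t|\le1/2$. By the definition of $\hat\vartheta_t$, the update in round $t$ preserves $\sum_{i\le t}\int W_{i,\cdot}\,d\nu$. By induction, $\sum_{i\le t}\int W_{i,t}\,d\nu=t$.

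We use the shrinking argument of Blum and Kalai (1999). The set $(1-1/T)\vartheta+\mathcal K/T$ has $\nu$-measure at least $T^{-2d}$. Each factor of $W_{i,t}$ is affine and positive, so $W_{i,t}\ge(1-1/T)^TW_{i,t}(\vartheta)$ on this set. Thus $W_{i,t}(\vartheta)\le4T^{2d+1}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_Ic_te_t\le\sum_IB_t^2+CdL.$$

For fixed $\vartheta$, the bound $B_t$ is predictable. By Hoeffding's lemma,
$$\exp\Big\{\sum(\epsilon L^{-4}w_tm_te_t-c_te_t-B_t^2/2)\Big\}$$
is a supermartingale. Take a union bound over all intervals and over a $T^{-1}$-net of $\mathcal K$, which has at most $(3T^2)^{2d}$ points. For net points this gives
$$\epsilon L^{-4}\sum_Iw_tm_te_t\le\tfrac32\sum_IB_t^2+CdL.$$
Divide by $\epsilon L^{-4}w$. Passing from the net to all of $\mathcal K$ changes each side of the resulting inequality by $O(1)$. ∎

**Lemma S.3.** If $S\ge1$ and $Sd\le T$, then for every scale $n$,
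$$\gamma_n/q_n\le CL^7\Phi(S),\qquad S\gamma_n\wedge\tau_n\le CL^7\Phi(S).$$

*Proof.* The definitions give
$$\frac{\sqrt d}{\bar\delta_n^2}=\frac{q_n\sqrt T}A\le4\Lambda L^2\sqrt{dn},\qquad\frac{\Lambda d}{q_n}\le\Lambda d+\sqrt{dT},\qquad\Lambda Sd\le\Phi(S).$$
These prove the first claim. They also prove the second when $\gamma_n=c_\gamma\Gamma$.

Otherwise $\gamma_n\le CL^5q_n\sqrt T/A$ and $\gamma_n\le C\Lambda L^7\sqrt{dn}$. We compare $S\gamma_n$ with the three terms of $\tau_n$ in turn.

- For the first term, $\Lambda\le A^3\sqrt d$ gives
$$S\gamma_n\cdot L\gamma_n\sqrt{\frac T{nq_n}}\le CL^{13}\frac{S\Lambda\sqrt d\,T}A\le CL^{13}A^2SdT.$$
So the smaller of the two factors is at most $CL^7A\sqrt{SdT}$.
- The second term is at most $CL^6\sqrt T$.
- For the third term,
$$S\gamma_n\wedge\frac{\Gamma T}n\le(S\gamma_n)^{2/3}\Big(\frac{\Gamma T}n\Big)^{1/3}\le C\Lambda L^7(Sd)^{2/3}T^{1/3}.\qquad∎$$

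### S.3.2 Regret from Experiments

Given that round $t$ has slot $n$, the expected value of $\delta_t^2$ is at most $q_n\bar\delta_n^2=w_0$. Moreover $w_t\le w_0+2\epsilon D_T/(LT)$. By Proposition 3.1(i),
$$\mathbb E\sum_t(\delta_t^2+w_t)\le CA\sqrt{dT}+C\epsilon\,\mathbb E\sum_tg_t^2.\tag{S.8}$$

### S.3.3 Error of the Slope Tracker

Let $\theta^\circ$ attain the minimum in Theorem 3.1, and put $e_t=\tilde b_t-z_t^\top\beta_t^\circ$. We prove that
$$\mathbb E\sum_tg_te_t\le C\epsilon\,\mathbb E\sum_t(e_t^2+g_t^2)+C_\epsilon L^9\,\mathbb E\Phi(S).\tag{S.9}$$

Lemma S.2 applies to the slope tracker with $\xi_t=L\,\mathbb I\{n_t=\star\}\hat g_t$. By (2), $m_t=g_t+O(w_t)$. We argue pathwise on the event where this lemma and Proposition 3.1(ii) hold. This event does not depend on the comparator, and its complement contributes $O(1)$.

If $Sd>T$, then $\sum_tg_te_t\le CT\le C\Phi(S)$. So assume $Sd\le T$. Let $t_0\in\{0,\dots,T\}$ be the last time with $D_{t_0}\le L\sqrt{SdT}$.

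*[Rounds up to $t_0$.]* For an interval $I$, define
$$\mathcal E_I=\sup_{\beta\in\mathcal B}\sum_{t\in I}\big\{g_t(\tilde b_t-z_t^\top\beta)-\epsilon(\tilde b_t-z_t^\top\beta)^2\big\}.$$
This quantity is subadditive over partitions of $I$. For dyadic $J$, the vector $(\tilde b_t-z_t^\top\beta)_{t\in J}$ equals $\mathbf Va$ with $a=(1,-\beta)$, and $T^{-2}\|a\|^2\le2$. Therefore
$$\mathcal E_J\le2+\sup_{a\in\mathbb R^{d+1}}\{g_J^\top\mathbf Va-\epsilon\|\mathbf Va\|^2-\epsilon T^{-2}\|a\|^2\}=2+\frac{Q_J}{4\epsilon}.$$

Call $J$ *bad* if $Q_J>6\gamma_{|J|}$. For large $c_\gamma$, no singleton is bad. If $J$ is bad, halve it, and keep halving bad pieces until none remain. Each final piece has a bad parent, each parent has two children, and $\gamma_n$ is nondecreasing in $n$. Hence every dyadic $J$, bad or not, satisfies
$$\mathcal E_J\le C_\epsilon\Big\{1+(Q_J\wedge\gamma_{|J|})+\sum_{J'\subseteq J\text{ bad}}\gamma_{|J'|}\Big\}.$$

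Each piece of the comparator within $[t_0]$ is a disjoint union of dyadic intervals, with at most two at each scale. This gives a partition of $[t_0]$ with at most $2S$ intervals per scale. Sum the last display over this partition. At scale $n$, the terms $Q_J\wedge\gamma_n$ sum to at most $2S\gamma_n$, and also to at most $C(D_{t_0}+\tau_n)$. By Proposition 3.1(ii) and Lemma S.3,
$$\sum_{t\le t_0}(g_te_t-\epsilon e_t^2)\le C_\epsilon\sum_n\Big\{S+D_{t_0}+(S\gamma_n\wedge\tau_n)+\frac{L\gamma_n}{q_n}\Big\}\le C_\epsilon L^9\Phi(S).$$

*[Later rounds.]* Round $t_0+1$ contributes $O(1)$. For $t\ge t_0+2$, we have $D_{t-1}>L\sqrt{SdT}$, and so $w_t\ge\epsilon\sqrt{Sd/T}$. The sequence $w_t$ is nondecreasing and takes at most $L$ values. These rounds therefore split into at most $S+L$ intervals on which both $w_t$ and $\beta_t^\circ$ are constant. Lemma S.2 gives
$$\sum_{t\ge t_0+2}g_te_t\le C\epsilon\sum_te_t^2+C\sum_tw_t+C_\epsilon L^6\sqrt{SdT}.$$
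Add the two parts, take expectations and use (S.8). This proves (S.9).

### S.3.4 Combining the Three Error Terms

Let $\lambda_t=x_t^\top(\hat\theta_t-\theta_t)$ and $\sigma_t=\tilde b_t-b_t$. Define
$$E_\lambda=\mathbb E\sum_t\lambda_t^2,\quad E_\sigma=\mathbb E\sum_t\sigma_t^2,\quad E_\delta=\mathbb E\sum_t\delta_t^2,\quad\mathfrak B=\mathbb E\Big\{L^9\Phi(S)+\sum_t\Delta_t^2\Big\}.$$

*[Level.]* Apply Lemma S.2 to the level tracker with $w=1$, conditioning on everything before $Y_t$. Then
$$m_t=\psi'(x_t^\top\hat\theta_t)-\psi'(x_t^\top\theta_t)+O(\delta_t+T^{-1}),\qquad x_t^\top(\hat\theta_t-\theta_t^\circ)=\lambda_t+O(\Delta_t).$$
Since $c\le\psi''\le C$ on the relevant compact set, the product of these two quantities is at least $c\lambda_t^2-C(\delta_t^2+\Delta_t^2+T^{-2})$. Sum the lemma over the $S$ pieces when $Sd\le T$, and use the trivial bound otherwise. For small $\epsilon$, this gives
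$$E_\lambda\le CE_\delta+C_\epsilon\mathfrak B.$$

*[Slope.]* We have $g_t=\psi''(x_t^\top\theta_t)\sigma_t+O(|\lambda_t|)$ and $e_t=\sigma_t+O(\Delta_t)$. So $g_te_t\ge c\sigma_t^2-C(\lambda_t^2+\Delta_t^2)$ and $g_t^2\le C(\sigma_t^2+\lambda_t^2)$. For small $\epsilon$, (S.9) gives
$$E_\sigma\le CE_\lambda+C_\epsilon\mathfrak B.$$

*[Experiments.]* By (S.8),
$$E_\delta\le C\epsilon(E_\lambda+E_\sigma)+C\mathfrak B.$$

The three inequalities imply $E_\delta\le C\epsilon E_\delta+C_\epsilon\mathfrak B$. Fix $\epsilon$ with $C\epsilon\le1/2$. Then $E_\lambda+E_\sigma+E_\delta\le C_\epsilon\mathfrak B$.

Finally, at $p=\bar p_t$ the two arguments of $\varphi$ in (1) equal $z_t^\top\alpha_t+\lambda_t+\sigma_t\bar p_t$ and $b_t+\sigma_t$. So $|p_t-p_t^*|\le C(|\lambda_t|+|\sigma_t|+\delta_t)$. Since $p_t^*$ is an interior maximizer and $r_t''$ is bounded,
$$r_t(p_t^*)-r_t(p_t)\le C(\lambda_t^2+\sigma_t^2+\delta_t^2).$$
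Summing over $t$ proves Theorem 3.1. ∎

### S.3.5 Proofs of Corollary 3.1 and Remark 3.1

Take $\theta^\circ=\theta$ in Theorem 3.1. Since $\Phi$ is concave, $\mathbb ER_T\le CL^9\Phi(\bar s)$. If $T\ge\Lambda^4d^2\bar s$, then $\Lambda(\bar sd/T)^{1/6}\le A$, which gives (5).

For (6), fix $h>0$ and let $\theta_1^\circ=\theta_1$. Keep $\theta_t^\circ=\theta_{t-1}^\circ$ if $\|\theta_t-\theta_{t-1}^\circ\|_{I_2\otimes\Sigma}^2\le h$, and reset $\theta_t^\circ=\theta_t$ otherwise. Then $S\le1+V_T/h$. Since $\theta_t^\circ$ is a function of $\theta_1,\dots,\theta_t$, we have $\mathbb E\Delta_t^2\le h$. Thus
$$\mathbb ER_T\le C\{L^9\Phi(1+\bar V/h)+Th\}.$$
Now use $R_T\le CT$ and $T\wedge\Phi(x)\le2\Lambda\sqrt{xdT}$. Choose $h=(d\bar V/T)^{1/3}$, or let $h\downarrow0$ if $\bar V=0$. Together with the bound in terms of $\bar s$, this proves (6).

For Remark 3.1, take $\theta^\circ=\theta$ and apply Lemma S.2 directly to the $s_T$ pieces, with $w=\sqrt{\bar sd/T}$. This gives (S.8) and (S.9) with additive terms $C_\epsilon L^5\sqrt{\bar sdT}$. Section S.3.4 then applies with $\mathfrak B=L^5\sqrt{\bar sdT}$. Neither step uses Assumption 2.2 or restricts what the market knows about past rounds. ∎
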